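# REFINE: Minimax-Optimal Use of Data in Decentralized Bilevel Learning over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bilevel learning, $m$ agents train a shared outer model while each fits an inner model to its own $n$ samples. Existing complexity results count gradient evaluations. They leave open how much data the agents need, and whether many agents can make up for small local datasets.

We answer this question for inner dimension $d$ and losses of any integer smoothness order $s$. For $m\le e^{\sqrt n}$, the minimax squared norm of the population hypergradient is governed by
$$
\frac1{mn}+\left(\frac1n\min\Big\{1,\frac{d}{\log 2m}\Big\}\right)^{s}.
$$
i) We propose REFINE (**re**mainder-**fi**ltered **N**ewton **e**stimation). It attains this rate up to constants for Polyak–Łojasiewicz objectives, and for nonconvex objectives on large networks. On other networks it loses at most a logarithmic factor when the outer dimension is fixed.

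ii) We prove that no procedure does better, even with unlimited computation and communication.

Under the standard assumptions ($s=1$), the worst-case gain from $m$ agents is therefore only a factor $1+(\log m)/d$. Solving the usual empirical bilevel problem, even exactly, is not rate-optimal.

## 1 Introduction

Decentralized bilevel optimization models networks in which agents share one model and adapt a second one locally. Liu, Zhang, Khanduri, Lu and Liu [1] formulated this problem for $m$ agents with $n$ samples each. Their algorithms INTERACT and SVR-INTERACT find an $\epsilon$-stationary point of the *empirical* objective in $O(\epsilon^{-1})$ rounds. The second uses $\tilde O(n+\sqrt n\,\epsilon^{-1})$ gradient evaluations per agent.

The purpose of learning, however, is to do well on the distributions that generated the data. In single-level learning the errors of different agents average out, and the network behaves like one agent with $mn$ samples. We ask whether this remains true when every agent has its own inner problem.

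There are two difficulties. First, each inner solution is known only to accuracy $n^{-1/2}$ and enters the hypergradient nonlinearly. This creates a bias that averaging does not remove. Second, the inner solution is defined implicitly and its noise has an unknown distribution, so classical deconvolution does not apply.

Our contributions are as follows.

- **An optimal estimator.** REFINE reduces the local bias to order $(\min\{1,d/\log 2m\}/n)^{s/2}$, at a cost in variance that the network averages out. It needs no model of the noise, and its constants do not depend on any dimension (Theorems 1 and 2).
- **A matching lower bound.** The bound holds for all procedures, even with a quadratic inner problem and a strongly convex scalar outer problem (Theorem 3).
- **The limit of collaboration.** Linear speedup never holds for $s=1$. For larger $s$ it holds up to about $n^{s-1}$ agents. For fixed $d$, infinitely many agents still leave an error of order $n^{-2s}$ (Corollary 1).

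Section 2 reviews related work and Section 3 gives the model. Section 4 presents REFINE, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

**Table 1.** Squared error with $m$ groups of $n$ samples. The middle rows concern related estimation problems.

| Result | Inner parameter | Smoothness | Squared error | Minimax lower bound |
|---|---|---|---|---|
| Empirical problem of [1] | general | any $s$ | at least $n^{-\min\{s,2\}}$ (Remark 1) | – |
| Bias correction [12] | likelihood model, fixed $d$ | high | $1/(mn)$ asymptotically, $m=o(n^3)$ | no |
| Cai and Low [16] | scalar Gaussian mean | $s=1$ | $1/(n\log m)$ | yes |
| Coin populations [17, 18] | scalar Bernoulli mean | $s=1$ | $1/(n\log m)+1/n^2$, large $m$ | yes |
| **REFINE** | general, any $d$ | any $s$ | $\frac1{mn}+\big(\frac1n\min\{1,\frac d{\log 2m}\}\big)^s$, $m\le e^{\sqrt n}$ | yes |

**1) Bilevel optimization.** Oracle complexity has been studied for one agent [2, 3], for networks [1, 4, 5], and for many inner problems [6]. Recent lower bounds [7, 8] also count oracle calls. When all agents share *one* inner problem, Yang, Zhang and Wang [5] obtain a per-agent complexity $O(1/(m\epsilon))$ for strongly convex objectives. Theorem 3 shows that this is impossible with local inner problems, even as $\epsilon\to0$. For nested expectations, [9] bounds the plug-in bias and [10] reduces it by extrapolation.

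**2) Incidental parameters.** A common parameter together with one nuisance parameter per group is the setting of Neyman and Scott [11]. Bias corrections for smooth models appear in [12–14]. To our knowledge, the minimax rate as a function of smoothness and nuisance dimension was not known there.

**3) Functional estimation.** Logarithmic gains for nonsmooth functionals, and lower bounds by moment matching, come from [15, 16]. The closest results to ours are [16–18], which treat explicit means with a known noise family. Smooth functionals of a single parameter are treated in [19, 20], and our use of Taylor polynomials with independent arguments follows that line.

We also borrow band-limited kernels [21], the Poisson product estimator [22], the change of variables behind the Kac–Rice formula [23], and the idea of smoothing a lattice [24]. Our additions are a deconvolution of an *implicit* root under *unknown* noise, and a lattice prior that gives the matching dependence on $d$.

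## 3 System Model and Problem Formulation

**1) Network learning formulation.** The agents are the nodes of a connected graph $\mathcal G$. Agent $i$ holds $n$ independent samples from an unknown distribution $P_i$, independently of the other agents. For $x\in\mathbb R^{d_1}$, the population problem is
$$
\begin{aligned}
\min_x\ \ell(x)&=\frac1m\sum_{i=1}^m\ell_i(x),\qquad \ell_i(x)=\mathbb E_{\xi\sim P_i}f_i(x,y_i^*(x);\xi),\\
y_i^*(x)&=\arg\min_{y\in\mathbb R^d}\mathbb E_{\xi\sim P_i}\,g_i(x,y;\xi).
\end{aligned}\tag{1}
$$
Replacing each $P_i$ by its empirical measure gives the problem of [1].

**Definition 1 (Minimax accuracy).** A procedure is any randomized map from the losses and the $mn$ samples to a point $\hat x$. It has accuracy $\epsilon$ on a class if, on every instance, $\|\nabla\ell(\hat x)\|^2\le\epsilon$ with probability at least $2/3$. The infimum of achievable accuracies is $\epsilon^*(m,n)$.

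**Definition 2 (Data and communication complexity).** The data complexity is the least $n$ for which accuracy $\epsilon$ is achievable. The communication complexity of an algorithm is its number of rounds of exchanges between neighbors.

**2) Motivating application examples.** Both examples come from [1].

- *Multi-agent meta-learning.* Here $x$ is a shared representation and $y_i$ is a task-specific layer. Typically $n$ is small and $d\ge\log m$.
- *Precision–recall optimization.* Here $y_i^*(x)$ is a short vector of averages. Thus $d$ is small, and the gain $(\log m)/d$ becomes relevant.

## 4 The REFINE Algorithm

### 4.1 Algorithm Description

Fix an agent and a point $x$, and omit both from the notation. For $w=(y,v)\in\mathbb R^{2d}$, define
$$
G(w;\xi)=\big(\nabla_yg,\ \nabla^2_{yy}g\,v-\nabla_yf\big),\qquad \Phi(w;\xi)=\nabla_xf-\nabla^2_{xy}g\,v,
$$
with all derivatives taken at $(x,y;\xi)$. For $\varphi\in\{G,\Phi\}$, write $\varphi_\pi$ for its mean under a distribution $\pi$, and put $\bar\varphi=\varphi_{P_i}$. The local hypergradient is $\bar\Phi(w^*)$, where $w^*$ is the root of $\bar G$ [2].

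The agent splits its data into $n_0$ batches of size $N=\lfloor n/n_0\rfloor$. **Every use of data below takes a new batch**, and the number $n_0$ of uses depends only on the smoothness order $s$. The method has one parameter $K>0$, which sets the resolution
$$
r=\sqrt{\min\{1,d/K\}/n}.
$$
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

*Step 1 (Pilot).* Let $w_0$ be the root of $G_\pi$, where $\pi$ is the empirical measure of a batch.

*Step 2 (Remainder filter).* This subroutine returns $\mathrm{Corr}(\varphi)$, an estimate of the Taylor remainder of $\bar\varphi$ at the unknown point $w^*$. If $K\le d$, set $R=0$ and $\mathrm{Corr}(\varphi)=0$. Otherwise set $R=\sqrt{K/(dn)}$ and proceed as follows.

(a) Define the localized remainder
$$
Q(w;\xi)=\chi\Big(\frac{\|w-w_0\|^2}{R^2}\Big)\Big[\varphi(w;\xi)-\sum_{a=0}^{s-1}\frac1{a!}D^a\varphi(w_0;\xi)[w-w_0]^a\Big].
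$$

(b) From a batch, form
$$
M=\frac Id+\frac1N\sum_{j=1}^NG(w_0;\xi_j)G(w_0;\xi_j)^\top .
$$
Take an eigendecomposition $M=O\Lambda O^\top$ and put $\Gamma=O\Lambda^{1/2}$.

Let $Z\in\mathbb R^{2d}$ have independent coordinates with density proportional to $t^{-2s-2}\sin^{2s+2}(t/(2s+2))$. This density has a finite moment of order $2s$, and its characteristic function $\hat\kappa$ vanishes outside $[-1,1]$. With $c_l=(-1)^{l-1}\binom sl$, let $k$ be the density of the signed measure $\sum_{l=1}^sc_l\,\mathrm{Law}(lr\Gamma Z)$. Its Fourier transform is
$$
\hat k(\omega)=\sum_{l=1}^sc_l\prod_{a=1}^{2d}\hat\kappa\big(lr(\Gamma^\top\omega)_a\big).
$$

(c) Draw $w=(y,v)$ uniformly from the ball $W$ with center $w_0$ and radius $2R$. Draw $\omega$ uniformly from the ball $\Omega$ with center $0$ and radius $\sqrt{2nKd}$.

(d) Form two $d\times d$ matrices whose $a$-th columns are $a$-th columns of $\nabla^2_{yy}g(x,y;\xi)$, using a different sample for each of the $2d$ columns. Let $\mathcal D$ be the product of their determinants.

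(e) Draw $\nu\sim\mathrm{Poisson}(N/4)$, and from a batch form
$$
\mathcal E=\mathbf 1\{\nu\le N\}\prod_{j=1}^{\nu}\Big(1+\frac{4\mathrm i}N\langle\omega,G(w;\xi_j)\rangle\Big).
$$

With one more sample $\xi$, return
$$
\mathrm{Corr}(\varphi)=\frac{|W|\,|\Omega|}{(2\pi)^{2d}}\;Q(w;\xi)\,\mathcal D\,\hat k(\omega)\,\mathrm{Re}\,\mathcal E.\tag{2}
$$

*Step 3 (Newton correction).* Given a way to generate a random vector $U$, let
$$
\mathrm{Eval}(\varphi,U)=\varphi_\pi(w_0)+\sum_{a=1}^{s-1}\frac1{a!}D^a\varphi(w_0;\xi)[U^{(1)},\dots,U^{(a)}]+\mathrm{Corr}(\varphi).
$$
Here $\pi$ is the empirical measure of a batch, $\xi$ is a new sample, and the $U^{(a)}$ are copies of $U$ that are independent given $w_0$. If $s\ge2$, set $U_0=0$ and
$$
U_{l+1}=U_l-\hat A^{-1}\,\mathrm{Eval}(G,U_l),\tag{3}
$$
where $\hat A$ is a batch average of $DG(w_0;\xi)$. If $s=1$, set all $U_l=0$. The agent's estimate is
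$$
\hat h_i(x)=\mathrm{Eval}(\Phi,U_{2s}).
$$

*Step 4 (Network update).* The estimates are averaged along a breadth-first spanning tree. This takes $O(\mathrm{diam}\,\mathcal G)$ rounds with messages in $\mathbb R^{d_1}$.

> **Algorithm 1 (REFINE).** Set $x_0=0$. For $t=0,\dots,T-1$:
> 1. Each participating agent computes $\hat h_i(x_t)$ by Steps 1–3.
> 2. The network computes the average $h_t$ and sets $x_{t+1}=x_t-\alpha h_t$.

The proof of Theorem 2 specifies how data are assigned to iterations and which iterate is returned.

### 4.2 Convergence Results of REFINE

**1) Technical assumptions.** A map is *$s$-smooth with constant $L$* if its derivatives of orders $0,\dots,s-1$ are $L$-Lipschitz in operator norm. Fix an integer $s\ge1$ and a number $L\ge2$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $s$ and $L$.

**Assumption 1.** For all $i$ and $\xi$:

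a) $g_i(x,\cdot\,;\xi)$ is $1/L$-strongly convex for every $x$.

b) As functions of $(x,y)$, $\nabla f_i$ is $s$-smooth and $\nabla g_i$ is $(s+1)$-smooth, both with constant $L$.

c) $\|\nabla_yf_i\|\le L$.

**Assumption 2.** We have $\ell(0)-\inf\ell\le L$. For all $i,x,\xi$, at $y=y_i^*(x)$,
$$
\|\nabla_yg_i(x,y;\xi)\|\le L,\qquad\|\nabla_xf_i(x,y;\xi)-\nabla\ell(x)\|\le L.
$$

For $s=1$, Assumption 1 is the regularity required in [1]. Assumption 2 bounds the initial gap, the noise and the heterogeneity. We call $\ell$ *Polyak–Łojasiewicz* (PL) if also $\|\nabla\ell\|^2\ge(\ell-\inf\ell)/L$.

**2) Supporting lemmas.** The first lemma is proved in the Appendix.

**Lemma 1.** Let $\pi$ be any distribution on samples and let $b_0>0$. The constants below may depend on $b_0$.

a) $G(\cdot\,;\xi)$ and $\Phi(\cdot\,;\xi)$ are $s$-smooth with constant $C$ on $\{\|v\|\le b_0\}$. If $s\ge2$, then $\|(DG_\pi)^{-1}\|\le C$ there.

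b) $G_\pi$ is a bijection of $\mathbb R^{2d}$, and its root has $\|v\|\le L^2$. Its inverse is $s$-smooth with constant $C$ on the ball of radius $b_0$ about $0$.

c) The substitution $u=G_\pi(w)$ gives $du=(\det\nabla^2_{yy}g_\pi)^2\,dw$.

**Lemma 2 (Pinelis [25]).** Let $X_1,\dots,X_q$ be independent centered Euclidean vectors with $\|X_j\|\le\tau$ and $\mathbb E\|X_j\|^2\le\sigma^2$. For every $u>0$, with probability at least $1-2e^{-u}$, their average has norm at most $C(\sigma\sqrt{u/q}+\tau u/q)$.

We also use that $\nabla\ell$ is Lipschitz with a constant $L_\ell\in[1,C]$ [2, Lemma 2.2]. We take $\alpha=1/L_\ell$.

**3) Main results.**

**Theorem 1 (Local estimator).** There is a constant $c_1\in(0,1]$ such that, for $n\ge n_0$, $K\le c_1n/d$ and every fixed $x$,
$$
\|\mathbb E\hat h_i(x)-\nabla\ell_i(x)\|\le Cr^s,\qquad
\mathbb E\|\hat h_i(x)-\nabla\ell_i(x)\|^2\le C\Big(\frac1n+\frac{e^{CK}}{n^s}\Big).
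$$

To state the network guarantee, define
$$
\epsilon_+(m,n)=\frac1{mn}+\Big(\frac1n\min\Big\{1,\frac d{\log2m}+\frac{d^2}n\Big\}\Big)^s,\qquad J=d_1\log(2d_1n).
$$

**Theorem 2 (Accuracy of REFINE).** Under Assumptions 1 and 2, REFINE has the following guarantees.

a) If $\ell$ is PL, it has accuracy $C\epsilon_+$ after $O(\log2n)$ iterations, for every $m$ and $d_1$.

b) For general nonconvex $\ell$ and $m\ge n^{16s}$, it has accuracy $C\epsilon_+$ for every $d_1$.

c) For general nonconvex $\ell$ and every $m$, it has accuracy
$$
C\Big(\epsilon_++\frac J{mn}+\frac J{n^sm^{7/8}}\Big)\le CJ\epsilon_+.
$$

In b) and c), the number of iterations is $O(1+1/\epsilon)$, where $\epsilon$ is the stated accuracy.

### 4.3 Proofs of the Convergence Results

Write $u^*=w^*-w_0$, $\rho=\|u^*\|$ and $\varrho=\rho+n^{-1/2}$. Let $\mathbb E_0$ denote expectation given the pilot batch. Let $T_\varphi(u)$ be the Taylor polynomial of $\bar\varphi(w_0+u)$ of degree $s-1$. Note that $1/n\le r\le n^{-1/2}$ and $R\le1$.

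*Step 1) Error of the pilot.* The vectors $G(w^*;\xi)$ are centered and bounded by $C$. For the pilot measure $\pi$, Lemma 1b gives $\rho\le C\|G_\pi(w^*)\|$. By Lemma 2,
$$
\varrho\le C,\qquad\mathbb E\varrho^{2s}\le Cn^{-s}.\tag{4}
$$
Consequently $G(w;\xi)$ and $\Phi(w;\xi)-\nabla\ell(x)$ are bounded by $C$ whenever $\|w-w_0\|\le2$. Put
$$
b=r^s+\rho^s\mathbf 1\{\rho>R\}.
$$
Then $b\le C\varrho$ and
$$
\mathbb Eb\le Cr^s.\tag{5}
$$
For $K\le d$, (5) follows from (4) and $r=n^{-1/2}$. For $K>d$, use $\rho^s\mathbf 1\{\rho>R\}\le\rho^{2s}/R^s$ and $rR=1/n$.

*Step 2) Second moment of the filter.* We show that
$$
\mathbb E_0\|\mathrm{Corr}(\varphi)\|^2\le n^{-s}e^{CK}.\tag{6}
$$
We may assume $K>d$. Then $d^2\le c_1n$, so one batch supplies the $2d$ samples of part (d) when $c_1$ is small.

For the analysis, extend the batch of part (e) to an infinite sequence. Let $\mathcal E'$ and $\mathrm{Corr}'$ be the quantities obtained by dropping the indicator $\mathbf 1\{\nu\le N\}$. It suffices to prove (6) for $\mathrm{Corr}'$.

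If $\hat k(\omega)\ne0$, then $\|\Gamma^\top\omega\|_\infty\le1/r$, and hence
$$
\omega^\top M\omega\le2d/r^2=2nK.\tag{7}
$$
Since $M\succeq I/d$, the function $\hat k$ is supported in $\Omega$.

Fix $w\in W$ and $\omega\in\Omega$, and let $\sigma_\omega^2=\mathbb E_\xi\langle\omega,G(w_0;\xi)\rangle^2$. By Lemma 1a,
$$
\mathbb E_\xi\langle\omega,G(w;\xi)\rangle^2\le2\sigma_\omega^2+CR^2\|\omega\|^2\le2\sigma_\omega^2+CK^2.
$$
The Poisson generating function and $K\le n$ then give
$$
\mathbb E_0\mathcal E'=e^{\mathrm i\langle\omega,\bar G(w)\rangle},\qquad
\mathbb E_0|\mathcal E'|^2=e^{\frac4N\mathbb E_\xi\langle\omega,G(w;\xi)\rangle^2}\le e^{8\sigma_\omega^2/N+CK}.\tag{8}
$$

The last bound is large in noisy directions, but the data-dependent kernel is unlikely to keep such directions. For the batch that defines $M$, put
$$
X_j=16\langle\omega,G(w_0;\xi_j)\rangle^2/N^2.
$$
Since $\|\omega\|^2\le2c_1n^2$, we have $X_j\in[0,1]$ for small $c_1$. By (7), $\hat k(\omega)\ne0$ implies $\sum_jX_j\le32nK/N\le CK$. Using $e^{-X}\le1-X/2$ on $[0,1]$,
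$$
\mathbb P_0\big(\hat k(\omega)\ne0\big)\le e^{CK}\prod_j\mathbb E_0e^{-X_j}\le e^{CK-8\sigma_\omega^2/N}.
$$
The two batches are independent, $|\hat k|\le2^s$, and $K>1$. The terms in $\sigma_\omega^2$ therefore cancel, and
$$
\mathbb E_0|\hat k(\omega)\mathcal E'|^2\le e^{CK}.
$$

It remains to bound the other factors in (2). The unit ball of $\mathbb R^{2d}$ has volume at most $(\pi e/d)^d$, and the radii of $W$ and $\Omega$ multiply to $2\sqrt2K$. Hence
$$
\frac{|W||\Omega|}{(2\pi)^{2d}}\le\Big(\frac{e\sqrt2K}{d}\Big)^{2d}\le e^{2\sqrt2K}.
$$
Hadamard's inequality gives $|\mathcal D|\le L^{2d}\le e^{CK}$. Taylor's theorem gives $\|Q\|^2\le CR^{2s}\le n^{-s}e^{CK}$. Multiplying these bounds proves (6). Its constant does not grow when $c_1$ is decreased.

*Step 3) Bias of the filter.* We show that
$$
\big\|\mathbb E_0\mathrm{Corr}(\varphi)-\big(\bar\varphi(w^*)-T_\varphi(u^*)\big)\big\|\le Cb.\tag{9}
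$$
For $K\le d$ this is Taylor's theorem, so let $K>d$.

We have $\mathbb P(\nu>N)\le e^{-N/2}$. By Cauchy–Schwarz and Step 2, replacing $\mathrm{Corr}$ by $\mathrm{Corr}'$ changes the mean by at most $e^{CK-N/4}$. For small $c_1$ this is at most $Cn^{-s}\le Cr^s$.

The determinant is linear in each column, so $\mathcal D$ has mean $(\det\nabla^2_{yy}\bar g)^2$. Put $\bar Q=\mathbb E_\xi Q$ and $\Psi=\bar Q\circ\bar G^{-1}$. By (8), Fourier inversion and Lemma 1c,
$$
\begin{aligned}
\mathbb E_0[\mathrm{Corr}'\mid M]&=\int\bar Q(w)\,k(\bar G(w))\,(\det\nabla^2_{yy}\bar g)^2\,dw\\
&=\int\Psi(u)k(u)\,du=\sum_{l=1}^sc_l\,\mathbb E_Z\Psi(lr\Gamma Z).
\end{aligned}\tag{10}
$$

For $a\le s$, the $a$-th derivative of the Taylor remainder is $O(R^{s-a})$ on $W$, where order $s$ is read as a Lipschitz bound. The $a$-th derivative of the cutoff is $O(R^{-a})$. So $\bar Q$ is $s$-smooth with constant $C$. The function $\Psi$ vanishes outside $\bar G(W)$, which lies in a ball of radius $C$ about $0$. By Lemma 1b, $\Psi$ is $s$-smooth with constant $C$ on all of $\mathbb R^{2d}$.

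Expand $\Psi$ at $0$ in (10). Since $\sum_lc_l=1$ and $\sum_lc_ll^a=0$ for $1\le a<s$, the result is
$$
\Psi(0)+O\big(r^s\,\mathbb E_Z\|\Gamma Z\|^s\big).
$$
Here $\|\Gamma Z\|^2=\sum_a\Lambda_{aa}Z_a^2$ and $\mathrm{tr}\,M\le C$. Jensen's inequality gives $\mathbb E_Z\|\Gamma Z\|^{2s}\le(\mathrm{tr}\,M)^s\,\mathbb EZ_1^{2s}\le C$, with no dependence on $d$. Finally,
$$
\Psi(0)=\bar Q(w^*)=\chi(\rho^2/R^2)\big(\bar\varphi(w^*)-T_\varphi(u^*)\big).
$$
Removing the cutoff changes this by at most $C\rho^s\mathbf 1\{\rho>R\}$. This proves (9).

*Step 4) Proof of Theorem 1.* The copies of $U$ in $\mathrm{Eval}$ are independent. Hence (9) gives
$$
\mathbb E_0\mathrm{Eval}(\varphi,U)=\bar\varphi(w^*)+T_\varphi(\mathbb E_0U)-T_\varphi(u^*)+O(b).\tag{11}
$$
For $s=1$ the polynomial $T_\Phi$ is constant, and the bias bound follows from (5).

Let $s\ge2$, and put $A=D\bar G(w_0)$, $u_l=\mathbb E_0U_l$ and $e_l=\|u_l-u^*\|$. For every fixed vector $u$,
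$$
\big\|(I-\mathbb E_0[\hat A^{-1}]A)u\big\|=\big\|\mathbb E_0[\hat A^{-1}(\hat A-A)u]\big\|\le Cn^{-1/2}\|u\|.
$$
As long as $e_l\le C$, we also have
$$
T_G(u_l)-T_G(u^*)=A(u_l-u^*)+O\big((\rho+e_l)e_l\big).
$$
Take means in (3), and use (11) with $\bar G(w^*)=0$. This gives
$$
e_{l+1}\le C(\varrho+e_l)e_l+Cb.
$$
Since $e_0=\rho$ and $b\le C\varrho$, induction gives $e_l\le C(\varrho^{l+1}+b)$ for $l\le2s$. By (11), (4) and (5), the bias of $\hat h_i$ is at most
$$
C\,\mathbb E(\varrho^{2s}+b)\le C(n^{-s}+r^s)\le Cr^s.
$$

For the second moment, call $X$ *small* if $\mathbb E_0\|X\|^2\le C(\varrho^2+n^{-s}e^{CK})$. A sum of boundedly many small vectors is small, and so is the image of a small vector under a bounded random matrix. A bounded multilinear map of at most $s$ independent small vectors is small, because second moments multiply and $\varrho\le C$.

The vector $\varphi_\pi(w_0)-\bar\varphi(w^*)$ is small by Step 1, and $\mathrm{Corr}(\varphi)$ is small by (6). By induction, $U_0,\dots,U_{2s}$ and $\hat h_i-\bar\Phi(w^*)$ are small. Averaging over the pilot finishes the proof. ∎

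*Step 5) Proof of Theorem 2.* Take $K=c\min\{\log2m,\,n/d\}$, with $c\le c_1$ so small that $e^{CK}\le(2m)^{1/8}$ in Theorem 1. Then
$$
r^{2s}\le C\epsilon_+,\qquad n^{-s}m^{-7/8}\le C\epsilon_+,\qquad n^{-2s}\le\epsilon_+.
$$
The agents are independent, so for fixed $x$,
$$
\mathbb E\Big\|\frac1m\sum_i\hat h_i(x)-\nabla\ell(x)\Big\|^2\le C\epsilon_+(m,n).\tag{12}
$$
Smoothness of $\ell$ gives the descent inequality
$$
\ell(x_{t+1})\le\ell(x_t)-\frac\alpha2\|\nabla\ell(x_t)\|^2+\frac\alpha2\|h_t-\nabla\ell(x_t)\|^2.\tag{13}
$$
Since $\|\nabla\ell(0)\|^2\le2L_\ell L$, returning $0$ suffices when $n$ is bounded. We therefore assume that $n$ exceeds a large constant. Bounds in expectation give accuracy bounds by Markov's inequality.

*a) New samples in each iteration.* Put $\gamma=1-\alpha/(2L)$ and $\beta=\gamma^{1/(4s)}$. Iteration $t$ uses
$$
n^{(t)}=\lfloor(1-\beta)\beta^{T-1-t}n\rfloor
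$$
new samples per agent, with $K$ chosen for that sample size. Let $T$ be the largest integer for which $n^{(0)}\ge n_0$. Then $\gamma^T\le Cn^{-4s}$, and
$$
\epsilon_+(m,n^{(t)})\le(n/n^{(t)})^{2s}\epsilon_+\le C\gamma^{-(T-1-t)/2}\epsilon_+.
$$
By (12), (13) and the PL inequality,
$$
\mathbb E\ell(x_T)-\inf\ell\le L\gamma^T+C\epsilon_+\sum_{t<T}\gamma^{(T-1-t)/2}\le C\epsilon_+.
$$
Return $x_T$, and use $\|\nabla\ell\|^2\le2L_\ell(\ell-\inf\ell)$.

*b) New agents in each iteration.* Let $T=\lceil1/\epsilon_+\rceil\le2n^{2s}$. Each iteration draws $\lceil m^{1/4}\rceil$ agents independently and uniformly.

First suppose that every draw comes with new data. Since $\|\nabla\ell_i-\nabla\ell\|\le C$, Theorem 1 gives
$$
\mathbb E\|h_t-\nabla\ell(x_t)\|^2\le C(r^{2s}+m^{-1/8})\le C\epsilon_+.
$$
Summing (13), a uniformly random iterate $\hat x$ among $x_0,\dots,x_{T-1}$ satisfies $\mathbb E\|\nabla\ell(\hat x)\|^2\le C\epsilon_+$.

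The actual run can be coupled to agree with this one unless some agent is drawn twice. That event has probability at most $CT^2m^{-1/2}\le Cn^{-4s}\le0.1$.

*c) The same data in every iteration.* Put $\epsilon'=\epsilon_++J/(mn)+Jn^{-s}m^{-7/8}$. We may assume $\epsilon'\le1$, since otherwise we return $0$. Round every iterate to the nearest point of the grid
$$
\mathcal X=\{x\in n^{-s}d_1^{-1/2}\mathbb Z^{d_1}:\|x\|\le n^{2s}\},\qquad\log|\mathcal X|\le CJ.
$$
Each agent draws its auxiliary randomness once and reuses it at all grid points.

Let $h_i^0=\Phi_\pi(w_0)$, where $\pi$ is the pilot measure. By Step 1, its mean squared error is at most $C/n$. By Lemma 1, changing one pilot sample changes $w_0$, and hence $h_i^0$, by at most $C/n$. Theorem 1 gives
$$
\mathbb E\|\hat h_i-h_i^0\|^2\le\sigma^2:=C(n^{-1}+n^{-s}m^{1/8}).
$$
Agent $i$ reports $h_i^0$ plus the projection of $\hat h_i-h_i^0$ onto the ball of radius $\tau=\sigma\sqrt{m/J}$. The projection adds bias at most $\sigma^2/\tau=\sigma\sqrt{J/m}$.

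Apply Lemma 2 with $u=CJ$ to the centered projected terms. Apply McDiarmid's inequality to $\|\frac1m\sum_i(h_i^0-\mathbb Eh_i^0)\|$, whose mean is at most $C/\sqrt{mn}$. By a union bound, with probability at least $0.9$ the averaged report has error at most
$$
C\big(r^s+\sigma\sqrt{J/m}\big)\le C\sqrt{\epsilon'}
$$
at every point of $\mathcal X$.

Work on this event, with $T=\lceil1/\epsilon'\rceil\le2n^{2s}$. Inside the ball of radius $n^{2s}-1$, rounding moves a point by at most $n^{-s}$, which amounts to a further gradient error $C\sqrt{\epsilon'}$. As long as the iterates stay in this ball, (13) gives $\sum_t\|\nabla\ell(x_t)\|^2\le C$. By Cauchy–Schwarz, the next iterate then has norm at most $C\sqrt T\le Cn^s$. So the iterates never leave the ball, and a uniformly random one has mean squared gradient at most $C/T\le C\epsilon'$. ∎

## 5 The Lower Bound

### 5.1 Instance Description

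Samples are unit vectors $\xi\in\mathbb R^d$. Each $P_i$ belongs to a family of distributions indexed by the mean $\theta$. A *hard pair at scale $\lambda\le1$* consists of two priors $\Pi_0,\Pi_1$ on $\theta$ with the following properties.

1. Their supports are finite and disjoint, and distinct points of their union are at distance at least $\lambda$.
2. The two induced laws of $n$ samples are within total variation distance $1/(50m)$.

Given a hard pair, define
$$
\psi(y)=\sum_{j\in\{0,1\}}(-1)^j\sum_{\theta\in\mathrm{supp}\,\Pi_j}\chi\big(16\|y-\theta\|^2/\lambda^2\big).
$$
All agents use the same losses, which are known to the procedure:
$$
g(x,y;\xi)=\tfrac12\|y-\xi\|^2,\qquad f(x,y)=\tfrac12\|x\|^2+c\lambda^s\,x_{(1)}\,\chi(x_{(1)}^2/\lambda^2)\,\psi(y).\tag{14}
$$
Here $x_{(1)}$ is the first coordinate of $x$. The losses depend on $m$ and $n$ through the hard pair.

The two priors will live on two cosets of a lattice supplied by the next lemma, which is proved in the Appendix.

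**Lemma 3.** Let $\eta=10^{-6}$. For every $d\ge1$ there are a prime $p\le20\cdot5^d$ and a vector $a\in\mathbb Z^d$ such that:

a) no nonzero $u\in\mathbb Z^d$ with $\|u\|^2\le d$ has $\langle a,u\rangle\in\{-1,0,1\}$ modulo $p$;

b) for each $k=1,\dots,p-1$, at least $d/2$ of the numbers $ka_l/p$ are at distance at least $\eta$ from $\mathbb Z$.

### 5.2 Optimality Results

**Theorem 3 (Lower bound).** For all $m,n,d,d_1\ge1$, under Assumptions 1 and 2,
$$
\epsilon^*(m,n)\ge c\left[\frac1{mn}+\Big(\frac1n\min\Big\{1,\frac d{\log2m}+\frac1n\Big\}\Big)^s\right].
$$
The bound already holds on instances where $g$ is quadratic and $\ell$ is $1/2$-strongly convex.

**Corollary 1 (Minimax rate).** Let $m\le e^{\sqrt n}$. On the PL class, for all $d$ and $d_1$,
$$
\epsilon^*(m,n)\asymp\frac1{mn}+\Big(\frac1n\min\Big\{1,\frac d{\log2m}\Big\}\Big)^s.\tag{15}
$$
On the nonconvex class, (15) holds if $m\ge n^{16s}$, and also if $s=1$ and $m\ge J^2$. It always holds up to a factor $J$.

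For fixed $d$, these statements hold for all $m$ after adding $n^{-2s}$ to the right side, with constants that depend on $d$.

*Proof.* If $d\ge\log2m$, the minima in $\epsilon_+$ and in Theorem 3 both equal $1$. Otherwise $d\log2m\le(\log 2m)^2\le Cn$, so $d^2/n\le Cd/\log2m$. For fixed $d$, the terms $d^2/n$ and $1/n$ have the same order. For $s=1$ and $m\ge J^2$, the extra terms in Theorem 2c are $O(n^{-1}m^{-3/8})=O(\epsilon_+)$. ∎

Theorems 2a and 3 also determine the data complexity of the PL class. For $\epsilon\le c$ and $\log2m\le\epsilon^{-1/(2s)}$, it is of order
$$
\frac1{m\epsilon}+\epsilon^{-1/s}\min\Big\{1,\frac d{\log2m}\Big\}.
$$
For $s=1$ and $d\ge\log m$, each agent thus needs as much data as it would need alone.

**Remark 1 (The empirical problem is suboptimal).** Let $d=d_1=1$, and let all samples be fair signs. Use (14) with $\psi(y)=1-\cos(y/\lambda)$, where $\lambda=n^{-1/2}$ if $s=1$ and $\lambda=1$ otherwise. Then $\ell(x)=x^2/2$.

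The only stationary point of the empirical problem is $\hat x=-c\lambda^s\frac1m\sum_i\psi(\bar\xi_i)$, where $\bar\xi_i$ is agent $i$'s sample mean. Since $\mathbb E\psi(\bar\xi_i)=1-\cos^n(1/(n\lambda))\ge c/(n\lambda^2)$, for every $m$ we have
$$
\mathbb E|\ell'(\hat x)|^2\ge c\,n^{-\min\{s,2\}}.
$$

**Remark 2 (Personalized learning and fixed effects).** The theorems also hold for $\ell_i(x)=\min_y\mathbb Eg_i(x,y;\xi)$, which is the case $f_i=g_i$. Assumptions 1b and 1c can then be replaced by the requirement that $g_i$ is $C^2$ and $\nabla g_i$ is $s$-smooth.

For the upper bounds, use $w=y$, $G=\nabla_yg$, $\Phi=\nabla_xg$ and a single determinant. For the lower bound, use the sum of the two losses in each instance below. Since $\psi$ is constant near each support point, the inner solution is still $\theta$.

### 5.3 Proof of the Lower Bound

*Step 1) A hard pair forces error $c\lambda^{2s}$.* The bumps in $\psi$ have disjoint interiors, so $\|D^k\psi\|\le C\lambda^{-k}$ for $k\le s+1$, independently of $d$. For small $c$, the second term of $f$ and its derivatives up to order $s+1$ are therefore at most $1/2$ in norm.

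Under hypothesis $j\in\{0,1\}$, draw the agents' means $\theta_i$ independently from $\Pi_j$. Then $y_i^*(x)=\theta_i$, and every realization has the same objective
$$
\ell^{(j)}(x)=\tfrac12\|x\|^2+(-1)^jc\lambda^sx_{(1)}\chi(x_{(1)}^2/\lambda^2).
$$
It is $1/2$-strongly convex, and Assumptions 1 and 2 hold with $L=2$.

If $|x_{(1)}|\le\lambda$, the first partial derivatives of $\ell^{(0)}$ and $\ell^{(1)}$ differ by $2c\lambda^s$. Otherwise their average has magnitude above $\lambda$. So no point has gradient norm below $c\lambda^s$ under both hypotheses.

The two laws of all $mn$ samples are within total variation distance $1/50$. The two success probabilities of any procedure thus sum to at most $1.02<4/3$. Hence $\epsilon^*\ge c^2\lambda^{2s}$.

*Step 2) Finite differences of the likelihood.* Let $S_t$ be the law of $n$ independent signs $\zeta_1,\dots,\zeta_n$ with mean $t$. Then
$$
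\partial_t^kS_t=S_t\cdot k!\sum_{|I|=k}\ \prod_{i\in I}\frac{\zeta_i}{1+t\zeta_i}.
$$
Under $S_t$, the factors are independent and centered with variance $1/(1-t^2)$. For $|t|\le1/2$, Cauchy–Schwarz gives
$$
\|\partial_t^kS_t\|_1\le k!\binom nk^{1/2}(4/3)^{k/2}\le(4kn/3)^{k/2}.
$$
Let $\Delta$ be the forward difference in $t$ with step $\lambda$, and let $q$ be a positive integer with $q\lambda\le1/2$. It follows that $\|\Delta^kS_0\|_1\le(2\lambda\sqrt{qn})^k$ for $k\le q$.

For $B\sim\mathrm{Bin}(q,1/2)$ and $|z|=1$, define the complex measure
$$
\mu(z)=\mathbb E\big[z^BS_{\lambda B}\big]=\Big(\frac{1+z}2+\frac z2\Delta\Big)^qS_0.\tag{16}
$$
The first expression gives $\|\mu(z)\|_1\le1$. Expanding the second gives
$$
\|\mu(z)\|_1\le\Big(\frac{|1+z|}2+\lambda\sqrt{qn}\Big)^q.\tag{17}
$$

*Step 3) A hard pair at scale $1/n$.* Take $q=n+1$ and $\lambda=1/(2q)$. A sample is a sign with mean $\lambda B$, multiplied by the first basis vector. Let $\Pi_j$ condition $B$ on having parity $j$.

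The support points are $\lambda$-separated, and the two data laws differ by $2\mu(-1)$. By (16) this is a multiple of $\Delta^{n+1}S_0$, which vanishes because $S_t$ is a polynomial of degree $n$ in $t$. By Step 1, $\epsilon^*\ge cn^{-2s}$ for every $m$.

*Step 4) A hard pair in dimension $d$.* Define $c_0>0$ by $\cos(\pi\eta)=1-2c_0$. For a large absolute constant $C_0$, put
$$
q=\Big\lceil C_0\Big(1+\frac{\log2m}d\Big)\Big\rceil,\qquad\lambda=\frac{c_0}{\sqrt{qn}}.
$$
We claim that $\epsilon^*\ge c(qn)^{-s}$. If $q>n$, this follows from Step 3. So assume $q\le n$, which gives $q\lambda\le1/2$.

Let $B\in\mathbb Z^d$ have independent $\mathrm{Bin}(q,1/2)$ coordinates. Given $B$, a sample has independent coordinates $\pm d^{-1/2}$ and mean $\theta=\lambda B/\sqrt d$. With $p$ and $a$ from Lemma 3, let $\Pi_j$ condition on $\langle a,B\rangle\equiv j\pmod p$. By Lemma 3a, distinct support points are more than $\lambda$ apart.

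Put $z=e^{2\pi\mathrm i/p}$. Expanding the indicator in characters gives
$$
p\,\mathbb E\Big[\mathbf 1\{\langle a,B\rangle\equiv j\}\bigotimes_{l=1}^dS_{\lambda B_l}\Big]=\sum_{k=0}^{p-1}z^{-kj}\bigotimes_{l=1}^d\mu(z^{ka_l}).\tag{18}
$$
The term $k=0$ is a probability measure that does not depend on $j$. In every other term, Lemma 3b and (17) show that at least $d/2$ factors have norm at most $(1-c_0)^q$. For large $C_0$, these terms have total norm at most
$$
20\cdot5^de^{-c_0qd/2}\le\delta:=\frac1{100m}.
$$

The left side of (18) therefore has mass within $\delta$ of $1$. In particular, the conditioning is well defined. After normalization, the left side is the data law under $\Pi_j$, and it lies within $2\delta$ of the term $k=0$ in $\|\cdot\|_1$. The two data laws are thus within total variation distance $2\delta$. We have a hard pair, and Step 1 proves the claim.

*Step 5) The term $1/(mn)$.* Keep $g$, and take $f=\frac12\|x\|^2+c\,\xi_{(1)}x_{(1)}\chi(x_{(1)}^2)$. Each sample is a sign multiplied by the first basis vector. The signs have mean $t$ under one hypothesis and $-t$ under the other, where $t=1/(10\sqrt{mn})$.

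The Kullback–Leibler divergence of the two data laws is at most $3mnt^2$. By Pinsker's inequality, their total variation distance is below $1/3$. As in Step 1, no point has gradient norm below $ct$ under both hypotheses. Hence $\epsilon^*\ge c/(mn)$.

Since $1/q\asymp\min\{1,d/\log2m\}$, Steps 3–5 together prove Theorem 3. ∎

## 6 Conclusion

We determined how far additional agents can compensate for small datasets in decentralized bilevel learning. Under the standard assumptions, the worst-case gain is only $1+(\log m)/d$. Each further derivative extends the range of linear speedup by a factor of about $n$. REFINE attains these rates, while the empirical formulation does not.

Our bounds leave two gaps. For nonconvex objectives and moderate $m$, they can differ by the factor $d_1\log(2d_1n)$. For $m>e^{\sqrt n}$ and growing $d$, the upper bound contains $d^2/n$ where the lower bound contains $1/n$.

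## Appendix: Proofs of the Supporting Lemmas

**Proof of Lemma 1.** a) The maps $G$ and $\Phi$ are affine in $v$. Their coefficients are $s$-smooth in $y$, and the coefficient of $v$ has norm at most $L$. This gives the smoothness claim.

Put $H(y)=\nabla^2_{yy}g_\pi(y)$, so that $I/L\preceq H\preceq LI$. For $s\ge2$, the matrix $DG_\pi$ is block triangular, with both diagonal blocks equal to $H$ and a bounded off-diagonal block. Its inverse is therefore bounded.

b) By strong convexity, $\nabla_yg_\pi$ is a $C^1$ diffeomorphism. Its inverse $Y$ satisfies $DY=H(Y)^{-1}$, and
$$
G_\pi^{-1}(u_1,u_2)=\Big(Y(u_1),\ H(Y(u_1))^{-1}\big(u_2+\nabla_yf_\pi(Y(u_1))\big)\Big).
$$
At $u=0$ the second component has norm at most $L^2$. On $\{H\succeq I/L\}$, the $a$-th derivative of matrix inversion has operator norm at most $a!L^{a+1}$. The chain and product rules now give $s$-smoothness on bounded sets, with constants independent of the dimension.

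c) For fixed $y$, substitute $u_2=H(y)v-\nabla_yf_\pi(y)$. Then substitute $u_1=\nabla_yg_\pi(y)$. Each substitution has Jacobian determinant $\det H(y)$. ∎

**Proof of Lemma 3.** By Bertrand's postulate, there is a prime $p$ with $10\cdot5^d<p\le20\cdot5^d$. Draw the coordinates of $a$ independently and uniformly from $\{1,\dots,p-1\}$.

The number of $u\in\mathbb Z^d$ with $\|u\|^2\le d$ is at most $(e\sum_{j\in\mathbb Z}e^{-j^2})^d\le5^d$. Each such $u\ne0$ has a coordinate that is nonzero modulo $p$. Conditioning on the other coordinates of $a$ shows that $u$ violates a) with probability at most $3/(p-1)$. So a) fails with probability at most $0.3$.

For fixed $k$, the residues $ka_l$ are independent and uniform over the nonzero residues. Each $ka_l/p$ is within $\eta$ of an integer with probability at most $2\eta p/(p-1)\le4\eta$. So b) fails with probability at most
$$
p\,2^d(4\eta)^{d/2}\le20\,(0.02)^d\le0.4.
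$$
Some choice of $a$ therefore satisfies both conditions. ∎
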